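\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Covering with Noisy Outcomes\\ Reduces to the Independent Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive covering, a learner runs costly tests until the observed outcomes meet a goal, such as identifying a hypothesis, certifying a risk score or filling a knapsack. In the noisy version, the outcomes depend on which of $m$ scenarios is true. Given that scenario they are independent, with arbitrary known distributions, and repeating a test gives nothing new. For $m=1$, many goals have good approximation algorithms. For larger $m$, the known guarantees are tied to particular goals, and they deteriorate with the amount of noise or require well-separated scenarios.

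We show that the general problem reduces to the case $m=1$, for \emph{every} monotone goal and at \emph{every} noise level. An $\alpha$-approximation for independent outcomes, with the option to quit at a penalty, yields an $O(\alpha\log\alpha\log m)$-approximation for $m$ noisy scenarios. No black-box reduction achieves $o(\alpha\log m)$. The reduction extends to subadditive costs, such as travel between test sites. As consequences, adaptive submodular routing has the same guarantee with noise as is known without it, and knapsack cover, halfspace evaluation and score classification have $O(\log m)$-approximations.
\end{abstract}

\section{Introduction}

In the problem of \emph{Optimal Decision Tree with Noise} (ODTN), one of $m$ hypotheses is drawn from a known prior and must be identified by tests. For each test and hypothesis, the outcome is positive, negative or a fair coin. The coins are independent and \emph{persistent}, so they cannot be averaged out by repetition. \citet{JNNR} studied this problem together with \emph{Adaptive Submodular Ranking with Noise} (ASRN), in which identification is replaced by covering a submodular function.

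The same uncertainty arises with other goals and other costs. A physician may only need to certify that a risk score exceeds a threshold. A robot tracing a chemical leak pays for the distance it travels, not for the number of readings. In each case the outcomes follow a mixture of $m$ product distributions, also known as a naive Bayes model. We call its components \emph{scenarios}.

When there is one scenario, the outcomes are independent and there is nothing to learn. This case has a large literature, with a different algorithm for each goal. These analyses do not survive the addition of a second scenario, because every observation then changes the distribution of all remaining outcomes. Identifying the scenario first does not help either, since that may be impossible or far more expensive than reaching the goal.

\citet{JNNR} found one link between the two cases. Their algorithm for very noisy ODTN instances charges its cost to Stochastic Set Cover instances with independent outcomes. The argument requires almost all entries to be coins, and they point out that it does not extend to ASRN. For general ASRN instances, their ratio grows linearly with the number of noisy entries per test or per scenario, whichever is smaller. This raises the question of whether a problem with noisy scenarios can \emph{always} be solved through its independent version.

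We answer this question affirmatively. After exploration that costs a logarithmic multiple of a given budget, a single product distribution, the \emph{median instance}, represents the posterior for all policies within that budget. Any algorithm for independent outcomes can then be run on it. Table~\ref{tab:results} lists the resulting ratios. Throughout, logarithms inside $O(\cdot)$ are taken to be at least $1$.

\begin{table}[h]
\centering
\begin{tabular}{ll|l}
goal & cost & ratio for $m$ noisy scenarios\\ \hline
any monotone goal & additive & $O(\alpha\log\alpha\log m)$\\
any monotone goal & subadditive & $O(\rho\,\alpha\log\alpha\log m)$\\
submodular & additive & $O(\log\frac m\eps)$\\
submodular & distance travelled & $O(\log^{2+\delta}n\cdot\log\frac m\eps)$\\
knapsack cover, halfspace, score class & additive & $O(\log m)$
\end{tabular}
\caption{Summary of results. Here $n$ is the number of tests, $\alpha$ is the ratio for independent outcomes with quitting, $\rho$ is the ratio for maximizing submodular value per unit cost, $\eps$ is the separability, and $\delta>0$ is any constant. No ratio depends on the noise.}
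\label{tab:results}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item {\bf A Reduction for Arbitrary Goals.} Our main result, Theorem~\ref{thm:main}, turns an algorithm for independent outcomes into one for $m$ noisy scenarios. It assumes only that the goal, once met, stays met. It has two components.
\begin{enumerate}
\item {\bf The Median Instance:} For each test, we take a median of its $m$ outcome distributions. On every set of tests on which the scenarios mostly agree, the product of these medians is close to most scenarios (Lemma~\ref{lem:median}). The bound does not depend on the size of the set, which is what allows subadditive costs.
\item {\bf Transfer of Adaptive Policies:} We compare any adaptive policy on the median instance and on the true posterior. After exploration, the additive error is proportional to the expected cost of that policy (Lemma~\ref{lem:transfer}).
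\end{enumerate}
\item {\bf Submodular Goals.} Here the two logarithms add instead of multiplying (Theorem~\ref{thm:submod}).
\begin{enumerate}
\item {\bf Routing:} The guarantee of \citet{NKN} for adaptive submodular routing holds under arbitrary noise.
\item {\bf Implications for ASRN and ODTN:} With additive costs, the noise terms in the bounds of \citet{JNNR} disappear.
\end{enumerate}
\item {\bf Goals Defined by Sums.} For knapsack cover, halfspace evaluation and score classification, we obtain $O(\log m)$ regardless of the size of the weights (Theorem~\ref{thm:sums}). Encoding these goals by submodular functions gives a ratio that grows with the weights.
\item {\bf Optimality.} Every black-box reduction has ratio $\Omega(\alpha\log m)$, even without noise (Theorem~\ref{thm:lower}). For additive costs, Theorem~\ref{thm:main} is therefore tight up to the factor $\log\alpha$.
\end{enumerate}

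\subsection{Related Work}
For independent outcomes, \citet{INZ} gave an $O(\log\frac1\eps)$-approximation for submodular goals. Constant factors are known for halfspace evaluation and knapsack cover \citep{DHK} and for score classification \citep{GGN}.

For noiseless scenarios, the optimal decision tree has an $O(\log m)$-approximation \citep{GNR}, and this is best possible unless $\mathrm P=\mathrm{NP}$ \citep{CPRAM}. Simpler algorithms were found by \citet{ZN} and \citet{Szy}. Submodular goals were treated by \citet{GHKL} and \citet{NKN}. A recurring idea in this literature is to plan as if every test returned its majority outcome; see also \citet{Heg}. The median instance is a noisy counterpart of that idea.

With noisy scenarios, \citet{GKR} enumerate the noise patterns, which takes exponential time in general. \citet{JNNR} obtain $O(\min\{c\log|\Omega|,r\}+\log\frac m\eps)$ for ASRN, where $\Omega$ is the outcome set and $c$ and $r$ bound the numbers of noisy entries per scenario and per test. The guarantees of \citet{CHK} and \citet{GJL} concern identification with errors, and depend on a noise or separation parameter. \citet{CGMT} treat Pandora's box under a mixture of product distributions, assuming separation and using time exponential in $m$. We are not aware of a published reduction that applies to arbitrary goals.

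We borrow several tools. The doubling analysis follows \citet{INZ} and \citet{NKN}. A quitting option, with a similar $\alpha\log\alpha$ loss, is used by \citet{CGMT}. Bounding the effect of conditioning by entropy is familiar from correlation rounding \citep{RT}. Our median is the smallest-ball median of \citet{NY}; see \citet{HS}. The first step in the proof of Lemma~\ref{lem:transfer} is a one-sided variant of the Hellinger chain rules of \citet{Jay} and \citet{FKQR}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Adaptive Covering with Noise}
An instance of \emph{Adaptive Covering with Noise} (ACN) has \emph{elements} (tests) $[n]$, a finite outcome set $\Omega$, and scenarios $[m]$ with a prior $\pi$. For each scenario $i$ and element $e$, we are given a distribution $P_{i,e}$ on $\Omega$. The true scenario $\bar i$ is drawn from $\pi$, and the outcomes $X_e\sim P_{\bar i,e}$ are then drawn independently, once. Selecting $e$ reveals $X_e$.

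A \emph{state} $\psi$ is a set of element--outcome pairs with distinct elements, and we write $X_S=\{(e,X_e):e\in S\}$. Each scenario $i$ has a \emph{goal} $\G_i$, which is a family of states closed under taking supersets. We say that $i$ is \emph{covered} at $\psi$ if $\psi\in\G_i$, and we assume that this can be checked efficiently. The goal is \emph{common} if every $\G_i$ equals the same family $\G$.

\begin{assumption}[Feasibility]
With probability $1$, we have $X_{[n]}\in\G_{\bar i}$.
\end{assumption}

From now on, $c$ denotes the cost function. It is monotone and subadditive, that is, $c(S)\le c(S\cup T)\le c(S)+c(T)$, and $c(\emptyset)=0$. The singleton costs are given and positive, and we scale them to be at least $1$. A \emph{policy} selects elements adaptively. It pays $c(S)$, where $S$ is the set selected when the true scenario is first covered. We fix a deterministic optimal policy, denote its random cost by $C^*$, and write $\OPT=\E[C^*]$. Running times count real arithmetic operations and calls to the routines below.

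\subsection{Two Routines}
The first routine solves the independent case. Fix a common goal $\G$, a state $\psi$, a product distribution $Q$ on the unselected elements, and $Z>0$. For a policy started at $\psi$, let $C$ be the cost of the newly selected set when $\G$ is reached, and $C=\infty$ if it is never reached. Let $\val(\psi,Q,Z)$ be the minimum of $\E_Q[\min\{C,Z\}]$ over all policies.

\begin{definition}[Independent-Case Routine]
Let $\alpha\ge2$. Given $(\psi,Q,Z)$, an {\bf $\alpha$-routine} returns a policy whose selected set always costs at most $Z$. If $\val(\psi,Q,Z)\le Z/\alpha$, then this policy reaches $\G$ with probability at least $\frac14$ under $Q$.
\end{definition}

This is weaker than an approximation guarantee. Suppose we have an $\alpha$-approximation for the independent problem in which a policy may quit by paying $Z$. The optimum of that problem is at most $2\val$. If $\val\le Z/(4\alpha)$, the returned policy therefore pays at most $Z/2$ in expectation, and so it reaches $\G$ at cost below $Z$ with probability at least $\frac12$. Cutting it off at cost $Z$ gives a $4\alpha$-routine.

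The second routine concerns only the cost function.

\begin{definition}[Density Routine]
Given a monotone submodular function $g$ on a subset of the elements, with $g(\emptyset)=0$, a {\bf $\rho$-density routine} returns a nonempty set $S$ and a {\bf price} $p\ge c(S)$ such that
\[\frac{g(S)}p\ge\frac1\rho\,\max_{T\ne\emptyset}\frac{g(T)}{c(T)}.\]
\end{definition}

For additive costs, the best single element gives $\rho=1$. In routing, the price is the length of the tour that the routine finds. Our bounds hold even if the algorithm pays separately for each set it selects.

\section{The Median Instance}\label{sec:median}

In this section we fix a state $\psi$ and a distribution $q$ on the scenarios. All sets consist of unselected elements.

\subsection{Measuring Disagreement}
For distributions $P$ and $P'$, the Hellinger distance $h$ is defined by
\[h^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}=\tfrac12\big\|\sqrt P-\sqrt{P'}\big\|_2^2 .\]
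It is a metric, and $1-h^2$ is multiplicative over products. Let $P_{j,S}=\prod_{e\in S}P_{j,e}$.

\begin{definition}[Disagreement]
The {\bf disagreement} of a set $S$ is
\[D(S)=\sum_{j,l}q_jq_l\,h^2(P_{j,S},P_{l,S})=\sum_{j,l}q_jq_l\Big(1-\prod_{e\in S}\big(1-h^2(P_{j,e},P_{l,e})\big)\Big).\]
\end{definition}

The second expression shows that $D$ is monotone, submodular and easy to evaluate.

\begin{lemma}[Disagreement Yields Information]\label{lem:info}
If $j\sim q$ and $X_S\sim P_{j,S}$, then the mutual information between $j$ and $X_S$ is at least $D(S)/2$ nats.
\end{lemma}
\begin{proof}
Let $M=\sum_jq_jP_{j,S}$. The triangle inequality gives $D(S)\le4\sum_jq_jh^2(P_{j,S},M)$. The mutual information equals $\sum_jq_j\mathrm{KL}(P_{j,S}\|M)$, and $\mathrm{KL}\ge2h^2$.
\end{proof}

\subsection{Choosing a Representative}
Suppose that every cheap set has small disagreement. We would like to replace the scenarios by one product distribution, but the two obvious choices fail.

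A scenario sampled from $q$ is typical on each fixed set, but not on all sets at once. For example, let element $j$ show $1$ only under scenario $j$, and let the goal be to see a $1$. The sampled scenario suggests a solution with one element, and this solution almost never works.

Averaging the distributions of each element fails on large sets. Let one scenario have weight $1-\gamma$ and show only $0$'s, and let another have weight $\gamma$ and show only $1$'s. Every set has disagreement at most $2\gamma$. Yet on many more than $1/\gamma$ elements, the product of the averages is far from both scenarios. Under a subadditive cost, such a set may be cheap.

\begin{definition}[Median Instance]
For an element $e$ and a scenario $j$, let $r_e(j)$ be the least radius $r$ for which the scenarios $l$ with $h(P_{j,e},P_{l,e})\le r$ have $q$-mass greater than $\frac12$. Let $Q_e=P_{j,e}$ for a scenario $j$ minimizing $r_e(j)$. The {\bf median instance} is $Q=\prod_eQ_e$.
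\end{definition}

Different elements may take their distributions from different scenarios. In a noiseless instance $Q$ is deterministic, and in an ODTN instance it consists of constants and fair coins.

\begin{lemma}[One Median Serves All Sets]\label{lem:median}
For every set $S$,
\[\sum_jq_j\min\Big\{1,\ \sum_{e\in S}h^2(P_{j,e},Q_e)\Big\}\le150\,D(S).\]
\end{lemma}

\subsection{Transferring Adaptive Policies}
We compare two experiments, both of which draw $j\sim q$. Under $\E_P$, the unselected outcomes are drawn from scenario $j$. Under $\E_Q$, they are drawn from $Q$, independently of $j$.

\begin{lemma}[Transfer]\label{lem:transfer}
Consider any policy, and let $S$ be the random set that it selects. Let $F\in[0,1]$ be a function of $j$ and of the run of the policy. Then
\[\E_Q[F]\le2\,\E_P[F]+1200\,\E_Q[D(S)].\]
\end{lemma}

Lemmas~\ref{lem:median} and~\ref{lem:transfer} are proved in Appendix~\ref{app:median}. We apply them when no set offers much disagreement per unit cost.

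\begin{definition}[Stability]
Let $\eta=1/9600$. The pair $(\psi,q)$ is {\bf $Z$-stable} if $D(S)\le\eta\,c(S)/Z$ for every set $S$.
\end{definition}

At a $Z$-stable pair, Lemma~\ref{lem:transfer} becomes
\begin{equation}\label{eq:stable}
\E_Q[F]\le2\,\E_P[F]+\frac{\E_Q[c(S)]}{8Z}.
\end{equation}

\section{The Reduction}\label{sec:reduction}

\subsection{The Algorithm}
The algorithm maintains the posterior given that the true scenario is still uncovered:
\[q_j\ \propto\ \pi_j\cdot\one[\psi\notin\G_j]\cdot\prod_{(e,o)\in\psi}P_{j,e}(o).\]
It stops as soon as all these weights vanish. It works in phases with a doubling scale $Z$. In each round of a phase, it first buys information until the state is $Z$-stable, and then makes an \emph{attempt} at the goal.

\begin{algorithm}[h]
\caption{Stabilize and attempt, with $R$ rounds per phase}\label{alg:main}
\begin{algorithmic}[1]
\State $\psi\gets\emptyset$ and $K\gets\lceil\log_2\sum_ec(\{e\})\rceil$
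\For{$k=0,\dots,K-1$}
\State $Z\gets2^k$
\For{$R$ rounds}
\While{the density routine on $D$ returns $(S,p)$ with $D(S)/p\ge\eta/(\rho Z)$}
\State Select $S$, and update $\psi$, $q$ and $D$ \Comment{Stabilizing step}
\EndWhile
\State Make an attempt at scale $Z$, and update $\psi$, $q$ and $D$
\EndFor
\EndFor
\State Select the remaining elements one at a time \Comment{Phase $K$}
\end{algorithmic}
\end{algorithm}

When the while-loop ends, the guarantee of the density routine shows that $(\psi,q)$ is $Z$-stable. Each stabilizing step selects a new element, so there are at most $n$ such steps in total. For a common goal, an attempt computes the median instance $Q$, calls the $\alpha$-routine on $(\psi,Q,Z)$, and runs the returned policy on the real outcomes.

\begin{theorem}[Reduction to the Independent Case]\label{thm:main}
Consider an ACN instance with a common goal, an $\alpha$-routine and a $\rho$-density routine. With $R=64$, Algorithm~\ref{alg:main} runs in polynomial time and has expected cost
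\[O(\rho\,\alpha\log\alpha\log m)\cdot\OPT.\]
\end{theorem}

\subsection{Analysis Outline}
The stabilizing steps of a phase cost $O(\rho Z\log m)$ in expectation, because they gain information at rate $\Omega(1/(\rho Z))$ and the scenario has entropy at most $\ln m$.

For the attempts, we use \eqref{eq:stable} twice. First, if the optimal policy is likely to be cheap given the history, then it is also cheap on the median instance, so the routine must find a policy that succeeds there. Second, a policy that succeeds on the median instance also succeeds on the real outcomes with constant probability.

The next lemma collects the accounting in a form that we reuse in Section~\ref{sec:submod}. The \emph{history} consists of everything the algorithm has observed or drawn, together with the fact that the true scenario is uncovered.

\begin{lemma}[Accounting over Phases]\label{lem:phases}
Suppose that $W\ge1$, $L\ge1$, $\kappa>0$ and a function $u\ge0$ satisfy the following.
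\begin{enumerate}
\item[(a)] Every attempt at scale $Z$ has price at most $WZ$.
\item[(b)] Every attempt begun while the true scenario is uncovered has a nonnegative random \emph{gain}, and these gains sum to at most $L$ in every run.
\item[(c)] If such an attempt has scale $Z$ and $\E[u(C^*/Z)\mid\text{history}]\le1$, then its conditional expected gain is at least $\kappa$.
\end{enumerate}
Then Algorithm~\ref{alg:main} with $R=\lceil4L/\kappa\rceil$ has expected cost
\[O(\rho\log m+RW)\cdot\Big(\OPT+\E\sum_{k\ge0}2^ku(C^*/2^k)\Big).\]
\end{lemma}

The proofs of Lemma~\ref{lem:phases} and Theorem~\ref{thm:main} are in Appendix~\ref{app:reduction}.

\section{Submodular Goals and Routing}\label{sec:submod}

As in the ASRN problem, let each scenario have a monotone submodular function $f_i:2^{[n]\times\Omega}\to[0,1]$, and let $\G_i=\{\psi:f_i(\psi)=1\}$. The \emph{separability} $\eps$ is the least positive marginal value of any $f_i$. These goals need not be common.

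Partial progress can now be measured, so an attempt does not have to finish the job. It is enough to cover a constant fraction of what remains, and a non-adaptive set can do that. This is why the logarithms add.

\begin{theorem}[Submodular Goals]\label{thm:submod}
Given a $\rho$-density routine, the ACN problem with submodular goals has a randomized polynomial-time $O(\rho\log\frac m\eps)$-approximation.
\end{theorem}

In the routing version, the elements are points of a metric space. The policy starts at a root and pays the distance travelled until the true scenario is covered.

\begin{corollary}[Routing, ASRN and ODTN]\label{cor:submod}
The following ratios are achievable in polynomial time, at every noise level.
\begin{enumerate}
\item[(a)] $O(\log^{2+\delta}n\cdot\log\frac m\eps)$ for adaptive submodular routing with noise, for any constant $\delta>0$.
\item[(b)] $O(\log\frac m\eps)$ for ASRN with arbitrary additive costs and outcome distributions.
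\item[(c)] $O(\log m)$ for ODTN, including non-identifiable instances under the clique stopping rule of \citet{JNNR}.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix~\ref{app:submod}.

\section{Goals Defined by Sums}\label{sec:sums}

\begin{definition}[Sum Goal]
A common goal is a {\bf $d$-sum goal} if there are nonnegative integer rewards $v^1_e(o),\dots,v^d_e(o)$ such that membership of $\psi$ in $\G$ is a nondecreasing function of the $d$ totals $\sum_{(e,o)\in\psi}v^t_e(o)$.
\end{definition}

Knapsack cover is a $1$-sum goal. In \emph{score classification}, we must certify which of several given intervals contains an integer score $\sum_es_e(X_e)$, whatever the unobserved outcomes are. Halfspace evaluation is the case of two intervals. This is a $2$-sum goal: the rewards $s_e(o)-\min s_e$ raise the least possible score, and the rewards $\max s_e-s_e(o)$ lower the greatest possible score.

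\begin{theorem}[Sum Goals]\label{thm:sums}
With additive costs, every $d$-sum goal has a polynomial-time $O(d^3\log d\log m)$-approximation. In particular, the ratio is $O(\log m)$ for knapsack cover, halfspace evaluation and score classification.
\end{theorem}

By Theorem~\ref{thm:main}, it suffices to give an $O(d^3)$-routine. We do so in Appendix~\ref{app:sums}, using an argument of \citet{JLLS} and \citet{GGN}.

\section{Limits of Black-Box Reductions}\label{sec:lower}

In view of Theorem~\ref{thm:submod}, one might hope for the ratio $O(\alpha+\log m)$ in general. Call a reduction \emph{black-box} if it accesses the goal only through membership queries and calls to the $\alpha$-routine, with the given costs. Each state that it visits counts as a query.

\begin{theorem}[The Loss Is Multiplicative]\label{thm:lower}
Let $\alpha\ge2$, $m\ge4$ and $k\ge2$. Consider any randomized black-box reduction that makes at most $2^k/4$ queries and calls. There is a noiseless instance with $m$ scenarios, additive costs and $\mathrm{poly}(\alpha,m,k)$ elements, together with an $\alpha$-routine, on which the reduction has expected cost $\Omega(\alpha\log m)\cdot\OPT$.
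\end{theorem}

The instance, given in Appendix~\ref{app:lower}, is binary search with a hidden shortcut. Under any product distribution, two comparisons finish the search with constant probability, so the routine never has to reveal the shortcut. Under the true mixture, about $\log_2m$ comparisons are needed.

\begin{remark}
We do not know whether the factor $\log\alpha$ in Theorem~\ref{thm:main} is necessary. The theorem also does not apply to an algorithm for the independent case that cannot handle quitting. Finally, like \citet{JNNR}, we assume that the distributions are known and that the outcomes are independent given the scenario.
\end{remark}

\appendix

\section{Details for the Median Instance (Section~\ref{sec:median})}\label{app:median}

\subsection{Proof of Lemma~\ref{lem:median}: One Median Serves All Sets}
Write $D=D(S)$. The left-hand side is at most $1$, so we may assume $D\le\frac18$. Let $d(j,l)=\sum_{e\in S}h^2(P_{j,e},P_{l,e})$. Then
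\[h^2(P_{j,S},P_{l,S})\ge1-e^{-d(j,l)}\ge\tfrac12\min\{1,d(j,l)\}.\]
By averaging, some scenario $l$ satisfies
\begin{equation}\label{eq:center}
\sum_jq_j\min\{1,d(j,l)\}\le2D.
\end{equation}
Let $J=\{j:d(j,l)<1\}$ and $s_e^2=\sum_{j\in J}q_jh^2(P_{j,e},P_{l,e})$. By \eqref{eq:center}, we have $q(J)\ge\frac34$ and $\sum_{e\in S}s_e^2\le2D$.

Fix $e\in S$. By Markov's inequality, the scenarios $j\in J$ with $h(P_{j,e},P_{l,e})>3s_e$ have mass at most $\frac19$. Since $\frac34-\frac19>\frac12$, we get $r_e(l)\le3s_e$. By the choice of $Q_e$, the ball of radius $3s_e$ around $Q_e$ also has mass greater than $\frac12$. The two balls therefore share a scenario, and $h(P_{l,e},Q_e)\le6s_e$.

For every $j$, the triangle inequality now gives
\[\sum_{e\in S}h^2(P_{j,e},Q_e)\le2d(j,l)+72\sum_{e\in S}s_e^2\le2d(j,l)+144D.\]
After truncation at $1$, the left side is at most $2\min\{1,d(j,l)\}+144D$. Averaging over $j$ and using \eqref{eq:center} gives the bound $148D$. \qed

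\subsection{Proof of Lemma~\ref{lem:transfer}: Transfer}
By conditioning on its internal randomness, we may assume that the policy is deterministic. Fix a scenario $j$, and run the policy under $Q$. Let $(e_t,o_t)$, for $t=1,\dots,N$, be its observations, and define
\[y_t=\sqrt{P_{j,e_t}(o_t)/Q_{e_t}(o_t)},\qquad Y_t=y_1\cdots y_t,\qquad h_t=h(P_{j,e_t},Q_{e_t}),\]
with $Y_0=1$. Given the first $t-1$ observations, $h_t$ is determined, $\E[y_t]=1-h_t^2$ and $\E[y_t^2]\le1$. Hence $\E[(1-y_t)^2]\le2h_t^2$.

\medskip\noindent{\bf Step 1: The Likelihood Ratio Is Rarely Small.} Let $\phi(x)=(\max\{1-x,0\})^2$. For $0\le x\le1$ and $y\ge0$,
\[\phi(xy)\le(1-xy)^2=\phi(x)+2x(1-x)(1-y)+x^2(1-y)^2.\]
For $x>1$, we have $\phi(xy)\le\phi(y)\le(1-y)^2$. In both cases,
\begin{equation}\label{eq:drift}
\E[\phi(Y_t)\mid\text{first $t-1$ observations}]\le\phi(Y_{t-1})+3h_t^2.
\end{equation}
Let $M_j=\min\{1,\sum_{t\le N}h_t^2\}$, and let $\tau$ be the largest $t\le N$ with $h_1^2+\dots+h_t^2\le1$. This is a bounded stopping time, because $h_{t+1}$ is known at time $t$. By \eqref{eq:drift}, $\E[\phi(Y_\tau)]\le3\E[M_j]$. If $\tau<N$, then $\phi(Y_N)\le1=M_j$. Therefore $\E[\phi(Y_N)]\le4\E[M_j]$.

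\medskip\noindent{\bf Step 2: Changing the Measure.} For $x\ge0$ we have $1\le x+\max\{1-x,0\}$, and so $1\le2x^2+2\phi(x)$. Thus, still with $j$ fixed and under $Q$,
\[\E[F]\le2\E[Y_N^2F]+8\E[M_j].\]
On every run that is possible under $Q$, the quantity $Y_N^2$ is the ratio of its probabilities under scenario $j$ and under $Q$. So $\E[Y_N^2F]$ is at most the expectation of $F$ under scenario $j$.

Finally, average over $j\sim q$. The law of $S$ under $Q$ does not depend on $j$, and Lemma~\ref{lem:median} gives $\sum_jq_jM_j\le150D(S)$ on every run. \qed

\section{Analysis of the Reduction (Section~\ref{sec:reduction})}\label{app:reduction}

A \emph{step} is a stabilizing step, an attempt, or the whole of phase $K$. Let $\F_t$ be generated by the observations and random choices of the first $t$ steps, and by the indicators of whether the true scenario is covered after steps $0,\dots,t$. Selections depend only on observed outcomes and private randomness. Hence, given $\F_t$ and on the event that the true scenario is uncovered, $\bar i$ has law $q$ and the unselected outcomes are independent draws from scenario $\bar i$. This is the experiment $\E_P$ of Section~\ref{sec:median}.

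\subsection{Proof of Lemma~\ref{lem:phases}: Accounting over Phases}
By subadditivity, the cost is at most the total price of the steps begun while the true scenario is uncovered. Let $a_k$ be the probability that it is uncovered at the end of phase $k$, and let $a_{-1}$ be the probability that it is uncovered initially. Every nonempty set costs at least $1$, so $a_{-1}\le\OPT$.

\medskip\noindent{\bf Step 1: The Price of a Phase.} Let $H_t$ be the entropy of the conditional law of $\bar i$ given $\F_t$. It is a supermartingale with values in $[0,\ln m]$. Suppose that step $t+1$ is a stabilizing step at scale $Z$, begun while uncovered, with set $S$ and price $p$. By Lemma~\ref{lem:info},
\[\E[H_t-H_{t+1}\mid\F_t]\ge\frac{D(S)}2\ge\frac{\eta\,p}{2\rho Z}.\]
The number of steps is bounded, so we may sum over phase $k$, on the event that it starts uncovered. Its stabilizing steps thus have expected price at most $(2\rho Z/\eta)\,a_{k-1}\ln m$. Its attempts have expected price at most $RWZa_{k-1}$. Phase $K$ has price at most $2^K$. The expected cost is therefore
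\[O(\rho\log m+RW)\cdot A,\qquad\text{where }A=\sum_{k=0}^K2^ka_{k-1}.\]

\medskip\noindent{\bf Step 2: A Recurrence.} Fix $k<K$ and let $b_k=\E[u(C^*/2^k)]$. Consider any of the $R$ attempts of phase $k$. It is begun while uncovered with probability at least $a_k$. By Markov's inequality, the probability that this happens and the condition in (c) fails is at most $b_k$. Its expected gain is thus at least $\kappa(a_k-b_k)$. By (b), the expected gain of the whole phase is at most $La_{k-1}$. Since $R\kappa\ge4L$, we obtain
\[a_k\le\tfrac14a_{k-1}+b_k.\]
Consequently $A=a_{-1}+2\sum_{k<K}2^ka_k\le a_{-1}+\frac12A+2\sum_k2^kb_k$, which gives $A\le2\OPT+4\sum_k2^kb_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For a state $\psi$ and a scale $Z$, define the \emph{continuation} of the optimal policy as follows. It follows that policy from its root, reading outcomes from $\psi$ where possible and selecting the other elements. It stops if the optimal policy stops or is undefined, or if the next element would raise the cost of the optimal policy's own set above $Z$. By monotonicity of the cost and of the goals, it has two properties.
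\begin{enumerate}
\item[(i)] For all outcomes, the newly selected set $S$ has $c(S)\le Z$.
\item[(ii)] On the real outcomes, if $C^*\le Z$, then the true scenario is covered at a time when the newly selected set costs at most $C^*$.
\end{enumerate}

We apply Lemma~\ref{lem:phases}. The gain of an attempt is $1$ if it reaches $\G$ and $0$ otherwise, so $W=L=1$. Let
\[u(s)=6\alpha\min\{s,1\}\cdot\one\big[s>\tfrac1{6\alpha}\big].\]
To verify (c), consider an attempt with $\E_P[u(C^*/Z)]\le1$. Since $\min\{s,1\}\le(1+u(s))/(6\alpha)$, we have $\E_P[\min\{C^*/Z,1\}]\le1/(3\alpha)$.

\medskip\noindent{\bf Step 1: The Median Instance Is Cheap.} Run the continuation, and stop it as soon as $\G$ is reached. Let $F=c(S)/Z$ if it reaches $\G$, and $F=1$ otherwise. By (i), $c(S)/Z\le F\le1$ for all outcomes. By (ii), $F\le\min\{C^*/Z,1\}$ on the real outcomes. So \eqref{eq:stable} gives
\[\E_Q[F]\le\frac2{3\alpha}+\frac{\E_Q[F]}8,\]
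and hence $\E_Q[F]\le1/\alpha$. This shows that $\val(\psi,Q,Z)\le Z/\alpha$.

\medskip\noindent{\bf Step 2: The Attempt Succeeds.} By Step 1, the policy returned by the routine reaches $\G$ with probability at least $\frac14$ under $Q$. It always costs at most $Z$. Applying \eqref{eq:stable} to the indicator $F$ of its success gives $\frac14\le2\E_P[F]+\frac18$. Thus (c) holds with $\kappa=\frac1{16}$, and $R=64$.

\medskip\noindent{\bf Step 3: Summing over Scales.} For every $C\ge0$,
\[\sum_{k\ge0}2^ku(C/2^k)=6\alpha\sum_{k\ge0:\,2^k<6\alpha C}\min\{C,2^k\}\le6\alpha\big(3+\log_2(6\alpha)\big)\,C.\]
Lemma~\ref{lem:phases} now gives the theorem. \qed

\section{Details for Submodular Goals (Section~\ref{sec:submod})}\label{app:submod}

\subsection{Proof of Theorem~\ref{thm:submod}}
For a scenario $j$ that is uncovered at $\psi$, and a set $U$ of element--outcome pairs, let
\[\Delta_j(U)=\frac{f_j(\psi\cup U)-f_j(\psi)}{1-f_j(\psi)}\in[0,1].\]
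For a set $S$ of unselected elements, let $g(S)=\E_P[\Delta_j(X_S)]$.

\medskip\noindent{\bf The Attempt.} Draw $O(n)$ simulated samples of $(j,X)$ from the posterior, and let $\hat g$ be the empirical version of $g$. It is monotone and submodular. By Hoeffding's inequality and a union bound over all sets, with probability at least $\frac12$ we have $|\hat g-g|\le\frac1{128}$ everywhere.

Start with $T=\emptyset$. Apply the density routine to the marginal function $\hat g(T\cup\cdot)-\hat g(T)$, and add the returned set to $T$ if its marginal value per unit price is at least $1/(32\rho Z)$. Repeat until this fails or no element is left, and then select $T$. Since $\hat g\le1$, the total price is at most $32\rho Z$, so $W=32\rho$.

The gain is $\Delta_{\bar i}(X_T)$. The gains sum to at most $L=1+\ln\frac1\eps$, as observed by \citet{AG}. Indeed, an attempt that lowers $1-f_{\bar i}$ from $x$ to $x'>0$ gains $1-x'/x\le\ln(x/x')$, and feasibility gives $x'\ge\eps$. The attempt that covers $\bar i$ gains at most $1$.

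We verify (c) for $u(s)=8\cdot\one[s>1]$. Suppose that $\Pr_P[C^*>Z]\le\frac18$.

\medskip\noindent{\bf Step 1: An Adaptive Policy Makes Progress under $Q$.} Apply \eqref{eq:stable} to the continuation, with $F$ indicating that $j$ remains uncovered. By (i) and (ii), $\E_Q[F]\le\frac38$. Let $\Delta=\sum_jq_j\Delta_j$, a monotone submodular function, and let $U$ be the set of pairs that the continuation observes. Then $\E_Q[\Delta(U)]\ge\frac12$.

\medskip\noindent{\bf Step 2: So Does a Fixed Set.} We use the argument of \citet{BSZ}. Let the continuation select $e_1,e_2,\dots$ on outcomes $X\sim Q$, and let $X'\sim Q$ be independent of $X$. Let $U_t$ and $U'_t$ pair the first $t$ selected elements with their outcomes in $X$ and in $X'$, respectively.

By submodularity, the increase of $\Delta(U_t\cup U'_t)$ at time $t$ is at most the sum of the marginal values of $(e_t,X_{e_t})$ and $(e_t,X'_{e_t})$ with respect to $U_{t-1}\cup U'_{t-1}$. These two values have the same conditional expectation, and the second is at most $\Delta(U'_t)-\Delta(U'_{t-1})$. Summing over $t$ gives $\E[\Delta(U)]\le2\E[\Delta(U')]$ for the final sets.

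The selected elements are independent of $X'$. So some fixed set $S^*$ has $c(S^*)\le Z$ and $\E_Q[\Delta(X_{S^*})]\ge\frac14$. Applying \eqref{eq:stable} to this set, with $F=\Delta_j(X_{S^*})$, gives $g(S^*)\ge\frac1{16}$.

\medskip\noindent{\bf Step 3: The Attempt Finds Such a Set.} Suppose that $\hat g$ is accurate, so that $\hat g(S^*)\ge\frac7{128}$. As long as $\hat g(T)<\frac3{128}$, the set $S^*\setminus T$ has marginal value at least $\frac1{32}$ and cost at most $Z$, and the construction continues. At the end, $g(T)\ge\frac1{64}$. Hence (c) holds with $\kappa=\frac1{128}$.

Finally, $\sum_k2^ku(C/2^k)\le16C$ and $RW=O(\rho L)$. Lemma~\ref{lem:phases} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:submod}}
For (a), let $c(S)$ be the length of a shortest closed walk from the root through $S$. This is monotone and subadditive. A walk that has visited $S$ has length at least $c(S)/2$, so $\OPT$ is at most twice the routing optimum.

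We use the following result of \citet{CZ}, in the form given by \citet{INZ}. For any constant $\delta>0$, given a monotone submodular function and a budget $B$, one can find in polynomial time a rooted path of length $O(\log^{2+\delta}n)\cdot B$ whose value is at least a constant fraction of the best value of a rooted path of length $B$.

Trying all powers of two for $B$ and closing the path gives a density routine with $\rho=O(\log^{2+\delta}n)$, whose price is the length of the tour found. Our policy walks these tours, so the distance it travels is at most its total price.

Part (b) is the case $\rho=1$. For (c), let $f_i$ be the fraction of the hypotheses other than $i$ that have been ruled out. The clique rule stops when no two surviving hypotheses have opposite deterministic outcomes on any test. For this rule, let $f_i$ be the fraction of such pairs in which at least one member has been ruled out. Both are coverage functions with $\eps\ge1/m^2$. \qed

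\section{Proof of Theorem~\ref{thm:sums}: Sum Goals}\label{app:sums}

The following lemma is a version of a result of \citet{GGN}, which builds on \citet{JLLS}. We include a proof for completeness.

\begin{lemma}[A Fixed Set Dominates Every Policy]\label{lem:dominate}
Let the outcomes be independent and the costs $c_e$ additive. Let $V_e$ be a nonnegative integer reward determined by $X_e$, and write $V(S)=\sum_{e\in S}V_e$. Given $B>0$ and $\gamma\in(0,1)$, let $\Lambda=1+16/\gamma^2$. One can efficiently find a set $T$ with $c(T)\le2(\Lambda+1)B$ such that $\Pr[V(T)<V(S)]\le\gamma$ for every policy whose selected set $S$ always costs at most $B$.
\end{lemma}
\begin{proof}
Discard the elements of cost above $B$. If the rest cost at most $\Lambda B$ in total, take them all.

Otherwise, for $\tau=1,2,4,\dots$, let $w_e(\tau)=\E[\min\{V_e/\tau,1\}]$, and sort the elements by decreasing $w_e(\tau)/c_e$. Let $T_\tau$ be the shortest prefix of cost at least $\Lambda B$, and let $\sigma(\tau)$ be the ratio of its last element. Take the first $\tau$ with $\sigma(\tau)\le\gamma/(2B)$, which is reached after polynomially many doublings. Return $T=T_\tau\cup T_{\tau/2}$, omitting the second set if $\tau=1$.

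The event $e\in S$ is independent of $X_e$. Hence
\[\E\sum_{e\in S\setminus T}\min\{V_e/\tau,1\}=\E\sum_{e\in S\setminus T}w_e(\tau)\le\sigma(\tau)B\le\gamma/2,\]
and so $\Pr[V(S\setminus T)\ge\tau]\le\gamma/2$. If $\tau=1$, we are done by integrality.

If $\tau>1$, condition on the run of the policy. The variables $\min\{2V_e/\tau,1\}$ for $e\in T_{\tau/2}\setminus S$ remain independent, with their original laws. Their sum has mean $\mu\ge(\Lambda-1)B\,\sigma(\tau/2)\ge8/\gamma$ and variance at most $\mu$. By Chebyshev's inequality, the sum is below $2$ with probability at most $4/\mu\le\gamma/2$. Thus, with probability at least $1-\gamma$, we have $V(T\setminus S)\ge\tau>V(S\setminus T)$.
\end{proof}

To prove the theorem, set $\gamma=1/(4d)$ and $\alpha=4d(\Lambda+1)=O(d^3)$. Given $(\psi,Q,Z)$, let $B=2Z/\alpha$, apply Lemma~\ref{lem:dominate} to each of the $d$ rewards, and select the union of the $d$ sets. It costs at most $Z$.

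Suppose that $\val(\psi,Q,Z)\le Z/\alpha$. By Markov's inequality, some policy, cut off at cost $B<Z$, reaches $\G$ with probability at least $\frac12$. With probability at least $\frac34$, all $d$ of our totals are at least as large as those of that policy. We therefore reach $\G$ with probability at least $\frac14$. This is an $\alpha$-routine, and Theorem~\ref{thm:main} applies with $\rho=1$. \qed

\section{Proof of Theorem~\ref{thm:lower}: The Loss Is Multiplicative}\label{app:lower}

\noindent{\bf The Instance.} We drop the normalization of the costs. The prior is uniform on $[m]$. For $1\le t<m$, there is a \emph{comparison} of cost $a=\alpha/4$ with outcome $X_t=\one[\bar i\le t]$. By convention, every state shows $X_0=0$ and $X_m=1$.

Let $M=\lceil ka\log_2m\rceil\ge k$. There are also $16M$ \emph{dummy} elements with constant outcomes, each of cost $1/k$. Let $H$ be a uniformly random set of $k$ dummies. A state is in $\G$ if at least one of the following holds:
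\begin{enumerate}
\item it shows $X_{t-1}=0$ and $X_t=1$ for some $t\in[m]$;
\item it contains at least $M$ dummies;
\item it contains all of $H$.
\end{enumerate}
By the third condition, $\OPT\le1$.

\medskip\noindent{\bf The Routine.} Suppose that $Z\ge2a$. Let $t$ be the first index for which $X_t=1$ has probability at least $\frac12$ given $\psi$ and $Q$. The routine selects comparisons $t-1$ and $t$, unless they are already shown. This meets the first condition with probability at least $\frac14$.

Suppose that $Z<2a$. The routine selects a cheapest set of dummies that completes the goal, provided that it costs at most $Z/\alpha$, and otherwise it selects nothing. Ties are broken lexicographically. If no such set exists, then every way to reach $\G$ costs more than $Z/\alpha$, because one comparison costs $a>Z/2$. In that case $\val>Z/\alpha$. So this is a valid $\alpha$-routine.

\medskip\noindent{\bf The Shortcut Stays Hidden.} Compare with the instance and routine obtained by deleting the third condition. When $Z<2a$, we have $Z/\alpha<\frac12$. An answer to a query or call can therefore differ only at a state that has fewer than $M$ dummies and contains more than half of $H$. For a fixed state, this has probability at most $2^k16^{-k/2}=2^{-k}$. Hence the two runs of the reduction coincide with probability at least $\frac34$.

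Without the third condition, a run of cost at most $\frac a2\log_2m$ selects fewer than $M$ dummies. To reach the goal, it must identify $\bar i$ with at most $\frac12\log_2m$ comparisons. For fixed internal randomness, this happens for at most $\sqrt m$ scenarios, and so with probability at most $\frac12$.

On the original instance, the cost thus exceeds $\frac a2\log_2m$ with probability at least $\frac14$. For some fixed $H$, the expected cost is at least $\frac1{32}\alpha\log_2m$, while $\OPT\le1$. \qed

\end{document}
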